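# Tight Guarantees for Minimizing the Ratio of Non-Submodular Monotone Set Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of $f/g$, where $f$ and $g$ are monotone set functions on $n$ elements given by value oracles. When $f$ is submodular and $g$ has submodularity ratio $\gamma$, the known guarantee of GreedRatio can be as large as $n/\gamma$. We present RandRatio, an anytime randomized greedy algorithm that achieves $O\big(\beta^{-1}\sqrt{n/(\gamma\ln n)}\big)$ in polynomial time. Here $\beta$ is the diminishing-returns ratio of $f$, so neither function has to be submodular. We prove a matching lower bound for every fixed $\beta$. For superpolynomial query budgets, the leading constants of the two bounds differ by a factor of $\sqrt2$. For submodular $f$, we also determine the best possible guarantee jointly in $n$, $\gamma$, the curvature and the size of the optimum, up to a constant factor in the guarantee and a polynomial in the query budget.

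## 1 Introduction

Many learning tasks, including F-measure maximization, ask for a set whose cost $f$ is small relative to its utility $g$. For monotone submodular $f$ and $g$, Bai *et al.* [2016] analyzed the GreedRatio algorithm. They also obtained an $O(\sqrt n\log n)$-approximation from the ellipsoidal surrogate of Goemans *et al.* [2009]. Qian *et al.* [2017] allowed $g$ to be non-submodular. They proved that GreedRatio and their anytime algorithm PORM both achieve

$$\frac{|X^*|}{1+(|X^*|-1)(1-\hat\kappa_f(X^*))}\cdot\frac1{\gamma_{\emptyset,|X^*|}(g)},\tag{1}$$

where $X^*$ is an optimal solution, $\hat\kappa_f$ is a curvature and $\gamma_{\emptyset,|X^*|}$ is a submodularity ratio.

Later, Wang *et al.* [2019] extended the greedy analysis to non-submodular $f$. Perrault *et al.* [2021] related the approximation of ratios to that of differences, and Sonthalia *et al.* [2023] improved the greedy guarantees for functions of low submodular rank. At full curvature, however, Eq. (1) can be as large as $n/\gamma$. For non-submodular $g$, we know of no published guarantee that is sublinear in $n$ in the worst case.

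This paper gives such a guarantee and shows that it is optimal. Our algorithm, RandRatio, replaces the greedy choice by a weighted random choice. For submodular $f$ it always satisfies Eq. (1). Let $Q$ be the number of queries, $\beta$ the diminishing-returns ratio of $f$, and $\gamma=\gamma_{V,|X^*|}(g)$. We prove the following.

- With $O(n^3)$ queries, RandRatio achieves $\beta^{-1}\big(2+1.14\sqrt{n/(\gamma\ln n)}\big)$. For superpolynomial $Q=e^{o(\gamma n)}$, it achieves $(0.570+o(1))\,\beta^{-1}\sqrt{n/(\gamma\ln Q)}$ (**Theorem 1**). For any fixed $\beta$, no algorithm can replace $0.570$ by $0.402$ (**Theorem 3(a)**).
- For submodular $f$, RandRatio has a guarantee that also adapts to $|X^*|$ (**Theorem 2**). The minimum of this guarantee and Eq. (1) is optimal for all values of the parameters (**Theorem 3(b)**).
- For submodular $f$ and *every* monotone $g$, Theorem 2 gives $O(n/\ln n)$ in polynomial time. This is optimal if one assumes only a bound on $\gamma_{\emptyset,|X^*|}(g)$, as in Eq. (1) (**Theorem 4**). So the square-root bounds cannot hold with that weaker parameter.

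Several ingredients come from earlier work. Sampling in inverse proportion to cost is used for covering problems [Pitt, 1985; Koufogiannakis and Young, 2013]. Svitkina and Fleischer [2011] gained a factor $\sqrt{\ln n}$ in other submodular problems by waiting for a sample that overlaps the optimum unusually well. Esmer *et al.* [2022; 2023] found optimal exponential-time trade-offs for modular costs under a monotone constraint, a setting related to our case $\gamma=0$. Change of measure is a standard tool of large deviations theory. Our hard instances extend the hidden-set functions of Goemans *et al.* [2009] and Svitkina and Fleischer [2011], and we control their curvature as in [Iyer *et al.*, 2013].

## 2 The Ratio Minimization Problem

Let $|V|=n\ge3$, and let $f,g:2^V\to\mathbb R_{\ge0}$ be monotone with $f(\emptyset)=g(\emptyset)=0$. We write $S+v=S\cup\{v\}$, $f(v\mid S)=f(S+v)-f(S)$ and $x_+=\max\{x,0\}$.

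**Definition 1** (Submodularity Ratio [Das and Kempe, 2011]). *$\gamma_{U,k}(g)$ is the largest $\gamma\in[0,1]$ such that*
$$\sum\nolimits_{v\in D}g(v\mid S)\ge\gamma\,\big(g(S\cup D)-g(S)\big)$$
*for all $S\subseteq U$ and all $D\subseteq V\setminus S$ with $|D|\le k$.*

**Definition 2** (Diminishing-Returns Ratio, e.g., [Kuhnle *et al.*, 2018]). *$\beta(f)$ is the largest $\beta\in[0,1]$ such that $f(v\mid S)\ge\beta f(v\mid S')$ whenever $S\subseteq S'$ and $v\notin S'$.*

Thus $f$ is submodular exactly when $\beta(f)=1$. A telescoping sum shows that $\gamma_{V,n}(g)\ge\beta(g)$.

**Definition 3** (Curvature, see [Iyer *et al.*, 2013]). *For submodular $f$,*
$$\kappa_f=1-\min_{v\in V}\frac{f(v\mid V\setminus\{v\})}{f(v)},\qquad \hat\kappa_f(X)=1-\frac{\sum_{v\in X}f(v\mid X\setminus\{v\})}{\sum_{v\in X}f(v)}.$$

**Definition 4** (Ratio Minimization). *Find a nonempty $S\subseteq V$ minimizing $f(S)/g(S)$, where the ratio is $\infty$ if $g(S)=0$.*

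As in [Qian *et al.*, 2017], we assume $f(v)>0$ for all $v$. We also assume $g(V)>0$. Let $OPT$ be the optimal value and $X^*$ an optimal solution of minimum size. Throughout, the integer $k\le n$ and the numbers $\beta,\gamma$ satisfy
$$|X^*|\le k,\qquad 0<\beta\le\beta(f),\qquad 0\le\gamma\le\gamma_{V,k}(g).$$
The algorithm does not need to know them.

Our bounds involve the function $h(m)=m\ln m-m+1$ and the constant
$$\eta=\max_{m\ge1}h(m)/m^2=0.1619\ldots,$$
which is attained at $m^*=4.92\ldots$. We have $\sqrt\eta>0.402$ and $0.569<\sqrt{2\eta}<0.570$.

## 3 The RandRatio Method

At the current set $S$, write $c_v=f(v\mid S)$ and $d_v=g(v\mid S)$ for $v\notin S$. GreedRatio adds an element maximizing $d_v/c_v$. RandRatio instead draws an element using one of two weight rules.

- **Rule I:** $w_v=d_v/c_v^2$.
- **Rule II:** $w_u=n/c_u$ for one element $u$ maximizing $d_u/c_u$, and $w_v=1/c_v$ for all other $v$.

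Ties are broken by a fixed order on $V$.

**Algorithm 1** RandRatio (one run)

**Input:** monotone functions $f,g$ and a weight rule

**Output:** a nonempty subset of $V$

```
1: Let S = ∅.
2: while S ≠ V do
3:     Query f(S+v) and g(S+v) for every v ∉ S.
4:     if c_v = 0 for some v ∉ S then add the first such v to S    (forced step)
5:     else if all weights are 0 then leave the loop
6:     else add v ∉ S drawn with probability proportional to w_v   (random step)
7: end while
8: return the queried set with the smallest ratio f/g
```

A run uses at most $n(n+1)$ queries and $O(n^2)$ arithmetic and sampling operations. RandRatio repeats independent runs and keeps the best output. Alternating between the two rules gives the guarantees of both at twice the cost.

Every run queries all singletons, so RandRatio inherits the following bound.

**Lemma 1** [Qian *et al.*, 2017, Lemma 2]. *If $f$ is submodular, the approximation ratio of the best singleton is at most the value in Eq. (1). In particular, it is at most $1/((1-\kappa_f)\gamma)$.*

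## 4 Approximation Guarantees of RandRatio

Our first theorem does not require either function to be submodular.

**Theorem 1.** *Let $\gamma>0$, $0<\varepsilon\le1$ and $0<L\le n$. With probability at least $(\varepsilon/42)^{1+1/\varepsilon}e^{-L}$, one run with Rule I returns a set $S$ with*
$$\frac{f(S)}{g(S)}\le\frac1\beta\left(2+(1+\varepsilon)\sqrt{\frac{2\eta\,n}{\gamma L}}\right)OPT.$$

Take $\varepsilon=1$ and $L=\ln n$. Then $O(n)$ runs achieve $\beta^{-1}\big(2+1.14\sqrt{n/(\gamma\ln n)}\big)$ with probability at least $2/3$.

The proof compares the actual run with a *tilted* run that favors the elements of $X^*$. The tilted run succeeds with constant probability (Lemma 3). The favored elements have bounded total marginal cost (Lemma 2), which limits the likelihood ratio between the two runs (Lemma 4). We begin with notation shared by both rules.

**Scaling.** Write $X=X^*$ and fix a target $A>2$. Multiplying $f$ or $g$ by a positive constant does not change the distribution of a run, so we may assume
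$$f(X)=\beta,\qquad g(X)=A.$$
Call $S$ *successful* if $g(S+v)\ge f(S+v)$ for some $v\notin S$. A run that reaches a successful set returns a ratio of at most $1=(A/\beta)\,OPT$.

**Potentials.** Let $S_t$ be the set after $t$ steps. Let $Y_t$ be the sum of the costs $c_v$ over $v\in S_t\cap X$, each measured when $v$ was added. Define
$$Z_t=2+2\big(f(S_t)-Y_t\big)-g(S_t).$$
Then $Z_0=2$, and adding $v$ changes $Z$ by
$$\Delta Z=2c_v-d_v\quad(v\notin X),\qquad \Delta Z=-d_v\quad(v\in X).\tag{2}$$
In particular, a forced step leaves $Y$ unchanged and does not increase $Z$.

**Lemma 2.** *We always have $Y_t\le1$. If none of $S_0,\dots,S_{t-1}$ is successful, then $Z_t\ge g(S_t)\ge0$ and*
$$\sum\nolimits_{v\in X\setminus S_t}g(v\mid S_t)\ge\gamma(A-Z_t).$$

*Proof.* When $v\in X$ is added to $S$, its cost is at most $f(v\mid S\cap X)/\beta$. These bounds telescope to $Y_t\le f(S_t\cap X)/\beta\le1$.

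If no earlier set is successful, then $f(S_t)\ge g(S_t)$. Hence
$$Z_t-g(S_t)=2\big(f(S_t)-g(S_t)\big)+2(1-Y_t)\ge0.$$
By Definition 1, the sum in the lemma is at least $\gamma\big(g(S_t\cup X)-g(S_t)\big)\ge\gamma(A-Z_t)$. $\square$

**Tilting.** A tilted run replaces each weight $w_v$ by $w_vm_v$. The multipliers depend on the current set and satisfy $m_v\ge1$, with $m_v=1$ for $v\notin X$. Forced steps are unchanged. We write $\mathbb P',\mathbb E'$ for the tilted run and $\mathbb P,\mathbb E$ for the actual run. Expectations of increments are conditional on the past.

At a random step, let $W=\sum_vw_v$ and $W'=\sum_vw_vm_v\ge W$. Given a stopping time $\tau$, let $\mathcal E$ be the event that $S_\tau$ is successful. Let $\Lambda$ be the product of the factors $m_vW/W'$ over the random steps among the first $\tau$ steps, where $v$ is the element drawn. This is the likelihood ratio of the stopped trajectory, so
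$$\mathbb P'(\mathcal E)=\mathbb E[\Lambda\mathbf 1_{\mathcal E}].\tag{3}$$

For Theorem 1, set
$$B=(1+\varepsilon)\sqrt{\frac{2\eta n}{\gamma L}},\qquad A=B+2,\qquad \mu=\frac{L}{(1+\varepsilon)\eta},$$
and let $m_v=\max\{1,\mu c_v\}$ for $v\in X$. Let $\tau$ be the first $t$ such that $S_t$ is successful or $Z_t\ge A$. Until then, Lemma 2 provides an element with $d_v>0$, so the run continues. Hence $\tau$ is well defined and $\tau\le n$.

**Lemma 3.** *With Rule I and these choices, $\mathbb P'(\mathcal E)\ge\varepsilon/42$.*

*Proof.* Let $a=\mu\gamma/(2n)$, so that $aB^2=1+\varepsilon$. We show that
$$M_t=Y_t+a\,(A-Z_t)_+^2$$
is a submartingale under $\mathbb P'$ up to time $\tau$. Forced steps do not decrease it. Consider a random step from $S_t$ with $t<\tau$. By Eq. (2) and the inequality $2x-x^2\le1$,
$$W'\,\mathbb E'[\Delta Z]\le\sum_{v\notin X\cup S_t}\left(\frac{2d_v}{c_v}-\frac{d_v^2}{c_v^2}\right)\le n.$$
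By $m_v\ge\mu c_v$ and Lemma 2,
$$W'\,\mathbb E'[\Delta Y]=\sum_{v\in X\setminus S_t}\frac{m_vd_v}{c_v}\ge\mu\gamma(A-Z_t).$$
The function $z\mapsto(A-z)_+^2$ is convex, so its increment is at least $-2(A-Z_t)\Delta Z$. Therefore
$$W'\,\mathbb E'[\Delta M]\ge(\mu\gamma-2an)(A-Z_t)=0.$$

Optional stopping gives $\mathbb E'[M_\tau]\ge M_0=1+\varepsilon$. Lemma 2 gives $Y_\tau\le1$ and $Z_\tau\ge0$, and outside $\mathcal E$ we have $Z_\tau\ge A$. Hence $M_\tau\le1+aA^2\mathbf 1_{\mathcal E}$, and
$$\mathbb P'(\mathcal E)\ge\frac{\varepsilon}{aA^2}=\frac{\varepsilon}{(1+\varepsilon)(1+2/B)^2}\ge\frac{\varepsilon}{42}.$$
The last step uses $B\ge\sqrt{2\eta}>0.569$, which holds because $\gamma L\le n$. $\square$

**Lemma 4.** *With the same choices, $\mathbb E[\Lambda^{1+\varepsilon}]\le e^{\varepsilon L}$.*

*Proof.* We first show that every outcome $v$ of a random step satisfies
$$m_v^{1+\varepsilon}e^{-\varepsilon L\,\Delta Y}\le1+(1+\varepsilon)(m_v-1).\tag{4}$$
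This is clear if $m_v=1$. Otherwise $v\in X$ and $m:=m_v=\mu c_v$, so $L\,\Delta Y=(1+\varepsilon)\eta m$. Let $x=1-1/m$. The right side of Eq. (4) equals $m(1+\varepsilon x)$. Since $\ln m=-\ln(1-x)$, we have
$$x^2/2\le\ln m-x=h(m)/m\le\eta m.$$
Using $\ln(1+\varepsilon x)\ge\varepsilon x-\varepsilon^2x^2/2$, we obtain
$$\varepsilon\ln m-\ln(1+\varepsilon x)\le\varepsilon(\ln m-x)+\varepsilon^2x^2/2\le\varepsilon(1+\varepsilon)\eta m=\varepsilon L\,\Delta Y,$$
which is equivalent to Eq. (4).

Now average Eq. (4) with the probabilities $w_v/W$ and apply Bernoulli's inequality:
$$\mathbb E\big[m_v^{1+\varepsilon}e^{-\varepsilon L\,\Delta Y}\big]\le1+(1+\varepsilon)\left(\frac{W'}W-1\right)\le\left(\frac{W'}W\right)^{1+\varepsilon}.$$
Thus each step contributes to $\Lambda^{1+\varepsilon}e^{-\varepsilon LY_\tau}$ a factor with conditional mean at most $1$. The product therefore has mean at most $1$, and $Y_\tau\le1$ completes the proof. $\square$

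**Proof of Theorem 1.** By Lemma 3, Eq. (3), Hölder's inequality and Lemma 4,
$$\frac\varepsilon{42}\le\mathbb E[\Lambda\mathbf 1_{\mathcal E}]\le\big(e^L\,\mathbb P(\mathcal E)\big)^{\varepsilon/(1+\varepsilon)}.$$
Hence $\mathbb P(\mathcal E)\ge(\varepsilon/42)^{1+1/\varepsilon}e^{-L}$. On $\mathcal E$, the returned ratio is at most $(A/\beta)\,OPT$. $\square$

For submodular $f$, Rule II does better when $\gamma$ or $k$ is small. Define
$$\psi(z)=\min\{k,z\}\,e^{z/k}.$$
For $L>0$, let $\alpha=\alpha(n,k,\gamma,L)$ be the unique positive solution of
$$\alpha\cdot\psi\big(L(1+\gamma\alpha)\big)=n.\tag{5}$$
It exists because the left side increases continuously from $0$ to $\infty$. Since $\psi(z)\ge z$, we have $\alpha L(1+\gamma\alpha)\le n$, and so
$$\alpha\le\min\left\{\frac nL,\ \sqrt{\frac n{\gamma L}}\right\}.\tag{6}$$

**Theorem 2.** *Let $f$ be submodular, $\gamma\ge0$ and $L>0$. With probability at least $e^{-3L}/2$, one run with Rule II returns a set $S$ with*
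$$f(S)/g(S)\le(8+40\alpha)\,OPT.$$

With $L=\frac13\ln n$, Eq. (6) shows that $O(n)$ runs achieve $O(n/\ln n)$ for every monotone $g$.

The proof uses a dichotomy. If some element has a large ratio $d_v/c_v$, the extra weight on $u$ stops $Z$ from growing in expectation. Otherwise the remaining elements of $X$ have large total cost, and a tilted run quickly reduces the cost of completing $X$.

**Proof of Theorem 2.** Use the notation above with $\beta=1$ and $A=8+40\alpha$. Let $\tau$ be the first $t$ such that $S_t$ is successful or $Z_t\ge A/2$. Until then, $g(S_t)<A/2$ by Lemma 2, so $X\not\subseteq S_t$ and the run continues.

Let $y_t=f(S_t\cup X)-f(S_t)$. Then $y_0=1$, and $y_t$ is nonincreasing because $f$ is monotone and submodular. At a random step with $t<\tau$, write $y=y_t$. Every $v\in X\setminus S_t$ satisfies $0<c_v\le y$. Adding such a $v$ lowers $y$ by exactly $c_v$, and
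$$2\sqrt y-2\sqrt{y-c_v}\ge c_v/\sqrt y.\tag{7}$$
For these elements, choose
$$m_v=\exp\big(L/k+Lc_v/\sqrt y\big).$$
At most $k$ elements of $X$ are drawn. By Eq. (7), their values $c_v/\sqrt y$ sum to at most $2$. Since $W\le W'$, it follows that $\Lambda\le e^{3L}$.

We claim that $M_t=Z_t+10\alpha\sqrt{y_t}$ is a supermartingale under $\mathbb P'$ up to time $\tau$. Forced steps increase neither term. At a random step, let $\rho=d_u/c_u$. Since $\sum_vw_vc_v\le2n$ and $w_ud_u=n\rho$, Eq. (2) gives
$$W'\,\mathbb E'[\Delta Z]\le n(4-\rho).$$
This proves the claim when $\rho\ge4$.

Suppose $\rho<4$, and let $C=\sum_{v\in X\setminus S_t}c_v$. Submodularity gives $C\ge y$, and Lemma 2 gives
$$C\ge\tfrac14\sum\nolimits_{v\in X\setminus S_t}d_v\ge\gamma A/8\ge4\gamma\alpha.$$
As $y\le1$, we get $C/y\ge\max\{1,4\gamma\alpha\}\ge\frac45(1+\gamma\alpha)$.

Next, $je^{z/j}\ge\psi(z)$ whenever $0<j\le k$ and $z>0$. For $z\le k$ this follows from $je^{z/j}\ge ez$. For $z>k$ it holds because $je^{z/j}$ decreases in $j$ on $(0,k]$. Taking $j=|X\setminus S_t|$ and applying Jensen's inequality,
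$$\sum\nolimits_{v\in X\setminus S_t}m_v\ge e^{L/k}\,\psi\big(LC/\sqrt y\big).$$
Combining this with Eq. (7), $w_vc_v\ge1$ and $y\le1$ yields
$$\begin{aligned}-W'\,\mathbb E'\big[\Delta(2\sqrt y)\big]&\ge\frac{e^{L/k}}{\sqrt y}\,\psi\!\left(\frac{LC}{\sqrt y}\right)\ge\min\left\{k,\frac{LC}y\right\}e^{L(1+C)/k}\\&\ge\frac45\,\psi\big(L(1+\gamma\alpha)\big)=\frac{4n}{5\alpha}.\end{aligned}$$
Thus $W'\,\mathbb E'[\Delta M]\le4n-5\alpha\cdot\frac{4n}{5\alpha}=0$, which proves the claim.

We have $M_0=2+10\alpha=A/4$ and $M_\tau\ge0$, and outside $\mathcal E$ we have $M_\tau\ge A/2$. Optional stopping and Markov's inequality give $\mathbb P'(\mathcal E)\ge1/2$. By Eq. (3), $\mathbb P(\mathcal E)\ge e^{-3L}/2$. $\square$

## 5 Optimality of RandRatio

The lower bounds apply to all randomized algorithms, whatever their running time. A *$Q$-query algorithm* evaluates $f$ and $g$ on at most $Q$ sets, counting its output. We say that it *loses a factor $\lambda$* on an instance if, with probability at least $2/3$, its output has ratio at least $\lambda\cdot OPT$.

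**Theorem 3.**

*(a) Fix $\beta\in(0,1]$. Let $\gamma=\gamma(n)\in(0,1]$ and $L=L(n)$ satisfy $L\to\infty$ and $L=o(\gamma n)$. Every $e^L$-query algorithm loses a factor*
$$\frac{1-o(1)}\beta\sqrt{\frac{\eta\,n}{\gamma L}}$$
*on some instance with $\beta(f)\ge\beta$ and $\gamma_{V,n}(g)\ge\gamma$.*

*(b) Let $1\le k\le n$, $\kappa,\gamma\in[0,1]$ and $L\ge\ln n$, and let $\alpha$ solve Eq. (5). Every $(e^{L/2}/3)$-query algorithm loses a factor*
$$\frac1{300}\min\left\{\alpha,\ \frac1{(1-\kappa)\gamma}\right\}$$
*on some instance with $f$ submodular, $\kappa_f\le\kappa$, $\gamma_{V,n}(g)\ge\gamma$ and $|X^*|\le k$.*

The proof hides a random set $R$ on which $f$ is unusually small and $g$ is unusually large. Lemma 5 is the standard indistinguishability argument [Svitkina and Fleischer, 2011]. Lemma 6 gives the properties of our instances.

**Lemma 5.** *Let $(f_0,g_0)$ be fixed, and let $(f,g)$ be drawn from a finite family. Suppose every fixed $S$ satisfies $(f(S),g(S))\ne(f_0(S),g_0(S))$ with probability at most $1/(3Q)$. Then for every $Q$-query algorithm, there is a member of the family on which the output $S$ has ratio $f_0(S)/g_0(S)$ with probability at least $2/3$.*

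*Proof.* Fix the algorithm's random bits and consider its queries on $(f_0,g_0)$. By a union bound, $(f,g)$ gives the same answers to all of them with probability at least $2/3$. In that case the two executions coincide. Averaging over the random bits and the family gives the claim. $\square$

Take integers $1\le s\le t<\ell\le n$ and $r>t$, and let $R$ be a uniformly random $\ell$-subset of $V$. For a set $S$, write $i=|S\cap R|$ and $j=|S\setminus R|$. Define
$$\begin{aligned}f_R(S)&=\min\big\{r,\ j+\min\{i,t\}-(1-\beta)\,(\min\{i,t\}-s-j)_+\big\},\\ g_R(S)&=\min\big\{r,\ i+j+b\,(i-t)_+\big\},\end{aligned}$$
where $b=1/\gamma-1$ if $\gamma>0$, and $b=r$ if $\gamma=0$. Both functions are monotone and take the value $1$ on singletons.

**Lemma 6.**

*(i) $\beta(f_R)\ge\beta$ and $\gamma_{V,n}(g_R)\ge\gamma$.*

*(ii) $f_R(R)\le s+\beta(t-s)$ and $g_R(R)\ge\min\{r,(\ell-t)/\gamma\}$.*

*(iii) Fix $S$ and a subset $S'\subseteq S$ of size $\min\{r,|S|\}$. Then $f_R(S)=g_R(S)=\min\{r,|S|\}$, except with probability at most*
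$$\mathbb P\big(|S'\cap R|>t\big)+(4\ell/n)^s.$$
*The second term can be omitted if $\beta=1$.*

*Proof.* (i) For monotone $H$, the marginal of $\min\{r,H\}$ is $\min\{H(v\mid S),(r-H(S))_+\}$. The second entry is nonincreasing in $S$, so truncation cannot lower the diminishing-returns ratio. It therefore suffices to examine the untruncated functions.

For $f_R$, an element outside $R$ has marginal $1$ or $2-\beta$, and $2-\beta\le1/\beta$. An element of $R$ has marginal $1$ or $\beta$ while $i<t$, and marginal $0$ once $i\ge t$. Hence $\beta(f_R)\ge\beta$. For $g_R$ with $\gamma>0$, all untruncated marginals lie in $[1,1/\gamma]$. Hence $\gamma_{V,n}(g_R)\ge\beta(g_R)\ge\gamma$. For $\gamma=0$ there is nothing to prove.

(ii) Substitute $i=\ell$ and $j=0$.

(iii) Suppose that $|S'\cap R|\le t$, and that either $\beta=1$ or $i\le s+j$. Then the untruncated value of $f_R(S)$ is $j+\min\{i,t\}$, which lies between $|S'|$ and $|S|$. So $f_R(S)=\min\{r,|S|\}$. If $|S|\ge r$, then $g_R(S)=r$. Otherwise $S=S'$ and $i\le t$, so $g_R(S)=|S|$.

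It remains to bound the probability that $i>s+j$, and we may assume $4\ell\le n$. This event implies $i\ge p:=\max\{s,\lceil|S|/2\rceil\}$. Its probability is therefore at most
$$\binom{|S|}p(\ell/n)^p\le(4\ell/n)^p\le(4\ell/n)^s.\qquad\square$$

**Proof of Theorem 3.** (a) Let $\nu=(L+2)/h(m^*)$ and choose
$$\ell=\big\lfloor\sqrt{\gamma n\nu}\big\rfloor,\quad r=\big\lfloor\sqrt{n\nu/\gamma}\big\rfloor,\quad t=\lceil m^*\nu\rceil,\quad s=\left\lceil\frac{L+2}{\ln(n/(4\ell))}\right\rceil.$$
The assumptions give $\ell=o(n)$, $t=o(\ell)$ and $s=o(t)$. Also $r\ge\ell$, so these choices are admissible for large $n$.

The variable $|S'\cap R|$ is hypergeometric with mean at most $r\ell/n\le\nu$. For $m\ge1$, such a variable is at least $m\nu$ with probability at most $e^{-\nu h(m)}$. This is the Chernoff bound, which remains valid for sampling without replacement [Hoeffding, 1963]. So each term in Lemma 6(iii) is at most $e^{-L-2}$, and their sum is less than $e^{-L}/3$.

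Apply Lemma 5 with $f_0(S)=g_0(S)=\min\{r,|S|\}$. For some $R$, the output has ratio $1$ with probability at least $2/3$. By Lemma 6(ii),
$$\frac1{OPT}\ge\frac{g_R(R)}{f_R(R)}\ge(1-o(1))\frac{\sqrt{n\nu/\gamma}}{\beta m^*\nu}=\frac{1-o(1)}\beta\sqrt{\frac{\eta n}{\gamma L}}.$$

(b) We may assume $\alpha\ge60$, since otherwise the claimed factor is below $1$. Put
$$z=L(1+\gamma\alpha),\qquad q=\min\{k,z\}\ge1,\qquad\theta=q/(1+\gamma\alpha).$$
Considering the cases $z\le k$ and $z>k$ separately gives
$$qe^{L/\theta}=qe^{z/q}\le e\,\psi(z)=en/\alpha.\tag{8}$$
In particular $e^{L/\theta}<n\le e^L$, so $q\ge\theta>1$. Choose
$$\beta=s=1,\qquad\ell=\lceil q\rceil,\qquad t=\max\{1,\lfloor\theta/2\rfloor\},\qquad r=\lfloor\alpha\theta/30\rfloor.$$
These choices satisfy
$$2\le\ell\le\min\{k,2q\},\qquad t\le\min\{\theta,\ell/2\},\qquad t+1\ge\theta/2,\qquad r\ge\alpha\theta/60,\qquad r>t.$$
We use the instance
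$$f(S)=(1-\kappa)|S|+\kappa f_R(S),\qquad g=g_R.$$
The function $f$ is submodular, has singleton values $1$, and has all marginals at least $1-\kappa$. Hence $\kappa_f\le\kappa$.

*Size of the optimum.* Let $\sigma\le1$ be the smallest ratio of a nonempty subset of $R$. If $f_R(S)=r$, then $|S|\ge r$ and $f(S)\ge r\ge g(S)$. Otherwise $f(S)=f(S\cap R)+j$ and $g(S)\le g(S\cap R)+j$. In both cases $f(S)\ge\sigma g(S)$. So some subset of $R$ is optimal, and $|X^*|\le\ell\le k$.

*Indistinguishability.* By Eq. (8) and $4e^2<30$,
$$\begin{aligned}\mathbb P\big(|S'\cap R|>t\big)&\le\binom r{t+1}\left(\frac\ell n\right)^{t+1}\le\left(\frac{er\ell}{(t+1)n}\right)^{t+1}\\&\le\left(\frac{4e\alpha q}{30n}\right)^{t+1}\le e^{-L(t+1)/\theta}\le e^{-L/2}.\end{aligned}$$
By Lemma 6(iii), Lemma 5 applies with $g_0(S)=\min\{r,|S|\}$ and $f_0(S)=(1-\kappa)|S|+\kappa g_0(S)\ge g_0(S)$. For some $R$, the output thus has ratio at least $1$ with probability at least $2/3$.

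*The gap.* Since $(\ell-t)/\gamma\ge q/(2\gamma)\ge\alpha\theta/2\ge r$, we have $g(R)=r$. Also,
$$f(R)\le(1-\kappa)\ell+t\le\theta\big(3+2(1-\kappa)\gamma\alpha\big).$$
Therefore
$$\frac1{OPT}\ge\frac\alpha{60\big(3+2(1-\kappa)\gamma\alpha\big)}\ge\frac1{300}\min\left\{\alpha,\frac1{(1-\kappa)\gamma}\right\}.\qquad\square$$

We can now compare the upper and lower bounds. A guarantee below must hold with probability at least $2/3$ on every instance of the class.

**Corollary 1.**

*(a) Fix $\beta$, and suppose $\ln n=o(\ln Q)$ and $\ln Q=o(\gamma n)$. On instances with $\beta(f)\ge\beta$ and $\gamma_{V,n}(g)\ge\gamma$, the best guarantee achievable with $Q$ queries is*
$$\frac c\beta\sqrt{\frac n{\gamma\ln Q}},\qquad\text{where }\ \sqrt\eta-o(1)\le c\le\sqrt{2\eta}+o(1).$$

*(b) Consider instances with $f$ submodular, $\kappa_f\le\kappa$, $|X^*|\le k$ and $\gamma_{V,k}(g)\ge\gamma$. For $L\ge\ln n$, let*
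$$\Phi=1+\min\left\{\alpha(n,k,\gamma,L),\ \frac1{(1-\kappa)\gamma}\right\}.$$
*RandRatio achieves $O(\Phi)$ with $O(e^{5L})$ queries, and every $(e^{L/2}/3)$-query algorithm has guarantee $\Omega(\Phi)$. All constants are absolute.*

*Proof.* The lower bounds follow from Theorem 3. For the upper bound in (a), fix $\varepsilon\in(0,1)$ and apply Theorem 1 with $L=(1-\varepsilon)\ln Q$. Since $Q^\varepsilon/n^2\to\infty$, one of $\lfloor Q/(n(n+1))\rfloor$ runs succeeds with probability tending to $1$. The additive term $2$ is negligible because $n/(\gamma L)\to\infty$, and $\varepsilon$ is arbitrary. For (b), combine Lemma 1 with $\lceil4e^{3L}\rceil$ runs of Rule II, using Theorem 2 and $n\le e^L$. $\square$

Finally, we show that $\gamma_{V,k}$ cannot be replaced by $\gamma_{\emptyset,k}$ in Theorem 1.

**Theorem 4.** *Every $Q$-query algorithm loses a factor $n/\big(8\lceil\log_2(3Q)\rceil+8\big)$ on some instance with $f$ submodular and $\gamma_{\emptyset,n}(g)=1$.*

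*Proof.* Let $t=\lceil\log_2(3Q)\rceil$ and fix $U\subseteq V$ with $|U|=\lceil n/2\rceil$. We may assume $t\le|U|$, since otherwise the claimed factor is below $1$. Let $R$ be a uniformly random $t$-subset of $U$, and define the submodular function
$$f(S)=|S\cap U|+\min\{1,|S\setminus U|\}.$$
Let $g_0(S)=|S|$ if $|S\cap U|\ge|U|/2$, and $g_0(S)=\min\{1,|S|\}$ otherwise. Let $g(S)=|S|$ if $R\subseteq S$, and $g(S)=g_0(S)$ otherwise. Then $g$ is monotone, $g(v)=1$ for all $v$, and $g(S)\le|S|$. Hence $\gamma_{\emptyset,n}(g)=1$.

A fixed set $S$ separates $g$ from $g_0$ only if $|S\cap U|<|U|/2$ and $R\subseteq S$. This has probability at most $2^{-t}\le1/(3Q)$. Every nonempty set has $f(S)/g_0(S)\ge1/4$, whereas the set $R\cup(V\setminus U)$ shows that $OPT\le2(t+1)/n$. Lemma 5 with $f_0=f$ completes the proof. $\square$

## 6 Conclusion

Randomizing the greedy choice improves the worst-case guarantee for minimizing $f/g$ from $n/\gamma$ to $O\big(\min\{\sqrt{n/(\gamma\ln n)},\,n/\ln n\}\big)$ in polynomial time. The square-root bound extends to non-submodular $f$ at the cost of a factor $1/\beta$. For submodular $f$, our lower bounds match in all parameters. Two questions remain open: the exact leading constant between $\sqrt\eta$ and $\sqrt{2\eta}$, and the optimal dependence on $\beta$ when $\beta$ tends to zero with $n$. We have not evaluated RandRatio experimentally.

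## References

[Bai *et al.*, 2016] W. Bai, R. Iyer, K. Wei, and J. Bilmes. Algorithms for optimizing the ratio of submodular functions. In *ICML*, pages 2751–2759, 2016.

[Das and Kempe, 2011] A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, pages 1057–1064, 2011.

[Esmer *et al.*, 2022] B. C. Esmer, A. Kulik, D. Marx, D. Neuen, and R. Sharma. Faster exponential-time approximation algorithms using approximate monotone local search. arXiv:2206.13481, 2022.

[Esmer *et al.*, 2023] B. C. Esmer, A. Kulik, D. Marx, D. Neuen, and R. Sharma. Approximate monotone local search for weighted problems. arXiv:2308.15306, 2023.

[Goemans *et al.*, 2009] M. X. Goemans, N. J. A. Harvey, S. Iwata, and V. Mirrokni. Approximating submodular functions everywhere. In *SODA*, pages 535–544, 2009.

[Hoeffding, 1963] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

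[Iyer *et al.*, 2013] R. Iyer, S. Jegelka, and J. Bilmes. Curvature and optimal algorithms for learning and minimizing submodular functions. In *NIPS*, pages 2742–2750, 2013.

[Koufogiannakis and Young, 2013] C. Koufogiannakis and N. E. Young. Greedy Δ-approximation algorithm for covering with arbitrary constraints and submodular cost. *Algorithmica*, 66(1):113–152, 2013.

[Kuhnle *et al.*, 2018] A. Kuhnle, J. D. Smith, V. G. Crawford, and M. T. Thai. Fast maximization of non-submodular, monotonic functions on the integer lattice. In *ICML*, 2018.

[Perrault *et al.*, 2021] P. Perrault, J. Healey, Z. Wen, and M. Valko. On the approximation relationship between optimizing ratio of submodular (RS) and difference of submodular (DS) functions. arXiv:2101.01631, 2021.

[Pitt, 1985] L. Pitt. A simple probabilistic approximation algorithm for vertex cover. Technical report, Yale University, 1985.

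[Qian *et al.*, 2017] C. Qian, J.-C. Shi, Y. Yu, K. Tang, and Z.-H. Zhou. Optimizing ratio of monotone set functions. In *IJCAI*, pages 2606–2612, 2017.

[Sonthalia *et al.*, 2023] R. Sonthalia, A. Seigal, and G. Montúfar. Supermodular rank: Set function decomposition and optimization. arXiv:2305.14632, 2023.

[Svitkina and Fleischer, 2011] Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6):1715–1737, 2011.

[Wang *et al.*, 2019] Y.-J. Wang, D.-C. Xu, Y.-J. Jiang, and D.-M. Zhang. Minimizing ratio of monotone non-submodular functions. *Journal of the Operations Research Society of China*, 2019.
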